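# The single-facility polytope of capacitated facility location with closest assignments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known cover-based inequalities for the *single-source capacitated facility location problem with customer preferences (SSCFLPCP)* combine the preferences with the capacity of one facility. We study the convex hull of the relaxation that keeps only this capacity, in the space of all location variables and the allocation variables of that facility. Suppose that preferences are given by distances, with ties allowed, either in the plane or in a network that excludes a fixed apex graph as a minor, such as a planar network. We show that the hull then has an extended formulation of size polynomial in the instance size and the capacity. Hence all its valid inequalities, including all implied-demand cover inequalities, can be separated exactly in pseudo-polynomial time. No further minor-closed class of networks has this property, unless P = NP. On apex networks, and also in three-dimensional Euclidean space, the hull can have superpolynomial extension complexity and separation is NP-hard, even for unit demands and capacity one. Finally, we prove that, in general, separating implied-demand cover or location-centered inequalities for a given facility is strongly NP-hard even at the unique optimal solution of the linear relaxation. For these two families, this answers a question of Büsing, Leitner and Wrede.

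Keywords: facility location, customer preferences, extended formulations, separation, graph minors

## 1 Introduction

In many location problems, the planner opens the facilities but does not control where customers go. Patients, for instance, visit the nearest emergency centre regardless of its workload. A plan is then feasible only if every open facility can serve the customers who choose it. The *single-source capacitated facility location problem with customer preferences* (SSCFLPCP) asks for such a plan of minimum cost.

Without preferences, a single capacity constraint defines a knapsack polytope. This polytope is a standard source of cutting planes, and dynamic programming describes it completely in pseudo-polynomial size. With preferences, the customers of a facility can no longer be selected freely, because they depend on which other facilities are open. Büsing, Leitner and Wrede (2024) use this dependence to derive several families of cover-based inequalities. Their experiments show substantially better bounds for closest assignments and much smaller gains for perturbed distances. They separate the inequalities by integer programming and heuristics, and they ask for faster methods and for the complexity of separation at extreme points.

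In this paper, we consider the polytope that takes the place of the knapsack polytope. We call it the *single-facility polytope*. It captures every inequality in the location variables and the allocation variables of one facility that follows from the preferences and the capacity of that facility. We determine the minor-closed classes of networks and the Euclidean dimensions in which it is tractable. More specifically:

- We construct an extended formulation of pseudo-polynomial size for closest assignments in the plane and in networks that exclude a fixed apex minor. Ties are allowed, and any number of facilities may be open.
- For these instances, we obtain one linear program of pseudo-polynomial size that implies all inequalities of the families **IC**, **ImplFac**, **RemElem** and **RemAll** of Büsing, Leitner and Wrede (2024).
- We show that no extended formulation of pseudo-polynomial size exists for any other minor-closed class, or for Euclidean distances in dimension three.
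- We prove that separating **IC** or **ImplFac** for a given facility is strongly NP-hard at the unique optimal solution of the linear relaxation. For **IC**, apex networks suffice.

The results are structural. The polynomials have high degree, and we make no claim about practical running times.

Section 2 reviews related work, and Section 3 states the main theorem. Section 4 constructs the formulation, and Section 5 applies it to cover-based inequalities. The hardness results are given in Section 6.

## 2 Related work

Customer preferences in location models go back to Hanjoul and Peeters (1987). Cánovas et al. (2007) strengthen the uncapacitated formulation, while Aardal et al. (1995) study valid inequalities for the capacitated problem without preferences. For the SSCFLPCP, Büsing, Gersing and Wrede (2022, 2025) analyse the complexity and give polynomial algorithms for closest assignments on paths and cycles. The work closest to ours is Büsing, Leitner and Wrede (2024), whose hardness results for separation concern points that are not extreme. For classical cover inequalities and their extensions, hardness at extreme points is known (Klabjan et al., 1998; Del Pia et al., 2021).

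In the Euclidean plane, a facility serves a convex polygon. Dynamic programs that optimise over convex polygons or half-plane covers are well established (Eppstein et al., 1992; Har-Peled and Lee, 2012). For planar networks, Marx and Pilipczuk (2015) solve packing and covering problems with $k$ facilities in time $n^{O(\sqrt k)}$. They guess separators made of shortest paths in the Voronoi partition of the unknown solution, and they reduce geometric instances to planar networks. We use both ideas. In our setting, however, neither the number of open facilities nor the number of regions adjacent to a given region is bounded. We handle this by replacing the distance to the open facilities with a lower bound that has a short description on every separator.

Separators made of root paths of a spanning tree originate with Lipton and Tarjan (1979). Eppstein (2000) identifies apex minors as the obstruction to bounded local treewidth. Dujmović et al. (2017) construct layered tree decompositions of apex-minor-free graphs, and Le (2026) obtains separators made of root paths of a spanning forest in these graphs. Lemma 4 below is a tree-decomposition form of these results, and we claim no novelty for it. The passage from a dynamic program to a linear program is due to Martin et al. (1990).

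To the best of our knowledge, no pseudo-polynomial description of the single-facility polytope was known, even in the Euclidean plane.

## 3 Problem definition, notation, and main result

An instance consists of a nonempty set $I$ of customers with demands $d_i\in\mathbb N_0$ and a set $J$ of facilities with capacities $Q_j\in\mathbb N_0$. Opening costs $f_j$ and assignment costs $c_{ij}$ are arbitrary non-negative numbers. Each customer $i$ has a weak order $\le_i$ on $J$, where $k<_i j$ means that $i$ prefers $k$ to $j$. Preferences are *strict* if there are no ties. We write $J^<_{ij}=\{k:k<_i j\}$ and define $J^\le_{ij}$ and $J^>_{ij}$ analogously. We use the formulation of Büsing, Leitner and Wrede (2024):

$$
\begin{aligned}
\min\ &\sum_{j\in J} f_jy_j+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij} &&&&\text{(1a)}\\
\text{s.t. }&\sum_{j\in J}x_{ij}=1 &&\forall i\in I&&\text{(1b)}\\
&\sum_{i\in I}d_ix_{ij}\le Q_jy_j&&\forall j\in J&&\text{(1c)}\\
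&\sum_{k\in J^>_{ij}}x_{ik}+y_j\le 1&&\forall i\in I,\ j\in J&&\text{(1d)}\\
&x_{ij}\le y_j&&\forall i\in I,\ j\in J&&\text{(1e)}\\
&x_{ij},y_j\in\{0,1\}&&\forall i\in I,\ j\in J.&&\text{(1f)}
\end{aligned}
$$

**Definition 1 (Single-facility polytope).** For $\emptyset\ne S\subseteq J$, let $x_S=(x_{ij})_{i\in I,j\in S}$. The polytope $P_S$ is the convex hull of the vectors $(x_S,y)$ for which $(x,y)$ satisfies (1b), (1d)–(1f), and constraints (1c) for $j\in S$. The *single-facility polytope* of $j$ is $P_j=P_{\{j\}}$.

In particular, $P_J$ is the convex hull of the feasible solutions of (1).

**Definition 2 (Network instance).** A *network instance* has a connected undirected graph $G=(V,E)$ with positive rational edge lengths $\lambda_{uv}$. Customers and facilities have locations $s_i,s_k\in V$, and each facility has a rational offset $\omega_k$. With
$$D(v,k)=\operatorname{dist}(v,s_k)+\omega_k,$$
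we have $j\le_i k$ if and only if $D(s_i,j)\le D(s_i,k)$.

Closest assignments are the case $\omega=0$.

**Notation.** We set $N=|V|+|I|+|J|$, or $N=|I|+|J|$ for instances given by points. For $K\subseteq V$, the set $\Gamma(K)$ consists of the vertices outside $K$ that have a neighbour in $K$. An *apex graph* is a graph that becomes planar after deleting at most one vertex. Planar graphs, and the graphs on any fixed surface, exclude some apex graph as a minor. An *extended formulation* of a polytope is a linear system that projects onto it. The *separation problem* is to find a valid inequality violated by a given point, or to conclude that none exists.

**Theorem 1.** *Let $\mathcal G$ be a fixed minor-closed class of graphs.*

*(a) Suppose that some apex graph is not in $\mathcal G$. For every network instance on a graph in $\mathcal G$ and every facility $j$, the polytope $P_j$ has an extended formulation of size polynomial in $N$ and $Q_j$. It can be constructed, and the separation problem solved, in time polynomial in the input length and $Q_j$. The same holds for closest assignments between rational points in the plane, under any norm.*

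*(b) Suppose that $\mathcal G$ contains all apex graphs. Then there are network instances on graphs in $\mathcal G$ for which every extended formulation of $P_j$ has $2^{\Omega(N^{1/4})}$ inequalities, and separation is NP-hard under Turing reductions. Both statements hold for closest assignments with unit demands and $Q_j=1$. They also hold for Euclidean distances in $\mathbb R^3$.*

## 4 An extended formulation

We prove the network part of Theorem 1(a) in a form that allows several capacities at once.

**Theorem 2.** *Fix an apex graph $X$. Consider a network instance on an $X$-minor-free graph and a set $S\subseteq J$ of $t\ge1$ facilities, and let $Q=\max_{j\in S}Q_j$. Then $P_S$ has an extended formulation of size*

1. *$(N(Q+1))^{O(t)}$ in general;*
2. *$(N(Q+1))^{O(\sqrt t)}$ if preferences are strict;*
3. *$(N(Q+1))^{O(1)}$ if preferences are strict and $X$ is planar.*

*It can be constructed in time polynomial in the respective bound and the input length.*

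If preferences are strict, we scale lengths and offsets to integers and add distinct numbers from $[0,1)$ to the offsets. This preserves the preferences. In cases 2 and 3, we may therefore assume that $D(v,j)\ne D(v,k)$ for all vertices $v$ and all $j\ne k$.

### 4.1 Labellings

For a nonempty set $F$ of open facilities, let $\delta(v)=\min_{k\in F}D(v,k)$, and let $C(v)$ be the set of facilities in $F$ that attain this minimum.

**Lemma 1.** *If $k\in C(v)$ and $u$ lies on a shortest path from $v$ to $s_k$, then $\delta(v)=\operatorname{dist}(v,u)+\delta(u)$ and $k\in C(u)\subseteq C(v)$.*

*Proof.* For $a\in C(u)$, we have
$$\delta(v)\le D(v,a)\le \operatorname{dist}(v,u)+\delta(u)\le \operatorname{dist}(v,u)+D(u,k)=\delta(v).$$
Thus equality holds throughout. □

For each $s\in V$, fix a shortest-path tree $T_s$ rooted at $s$. For a facility $k$ and a vertex $v\ne s_k$, let $\pi_k(v)$ be the parent of $v$ in $T_{s_k}$. We also set $\pi_k(s_k)=k$.

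We certify that an assignment respects the preferences by three labels per vertex. The first is a lower bound on $\delta$. The second lists closest open facilities in $S$. The third points towards a closest open facility outside $S$.

**Definition 3 (Labelling).** A *labelling* gives each vertex $v$ a number $\varphi(v)$, a set $A(v)\subseteq S$, and a pointer $p(v)$. The pointer is a neighbour of $v$, a facility in $J\setminus S$, or the symbol $\bot$. A vertex with $p(v)=\bot$ is *blank* if $A(v)=\emptyset$ and *captive* otherwise. The labelling is *valid* if the following conditions hold.

- **(L1)** $|\varphi(u)-\varphi(v)|\le\lambda_{uv}$ for every edge $uv$.
- **(L2)** If $j\in A(v)$, then $\varphi(v)=D(v,j)$. If moreover $v\ne s_j$, then $j\in A(\pi_j(v))$.
- **(L3)** If $p(v)$ is a vertex $u$, then $p(u)\ne\bot$ and $\varphi(v)=\varphi(u)+\lambda_{uv}$. If $p(v)$ is a facility $k$, then $v=s_k$ and $\varphi(v)=\omega_k$.
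- **(L4)** No blank vertex is adjacent to a captive vertex or is the location of a facility in $S$.

A binary vector $(x_S,y)$ *agrees* with the labelling if the following conditions hold.

- **(A1)** For every $k\in J$, we have $y_k=1$ if $k\in A(s_k)$ or $p(s_k)=k$, and $y_k=0$ if $\omega_k<\varphi(s_k)$.
- **(A2)** For every $i\in I$, we have $x_{ij}=0$ for $j\in S\setminus A(s_i)$ and $\sum_{j\in S}x_{ij}\le1$, with equality if $s_i$ is captive.

Each of these conditions can be checked at a single vertex or a single edge.

**Lemma 2.** *If $(x_S,y)$ agrees with a valid labelling, then it extends to a solution of (1b) and (1d)–(1f).*

*Proof.* Let $F=\{k:y_k=1\}$. For $k\in F$, conditions (A1) and (L1) give
$$D(v,k)\ge\operatorname{dist}(v,s_k)+\varphi(s_k)\ge\varphi(v)\qquad\forall v\in V.\tag{2}$$

If $j\in A(v)$, repeated use of (L2) gives $j\in A(s_j)$, so $j$ is open. Since $D(v,j)=\varphi(v)$, inequality (2) yields $j\in C(v)$.

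If $p(v)\ne\bot$, follow the pointers from $v$. As $\varphi$ strictly decreases, we end at a facility $k\notin S$, which is open by (A1). By (L3), the traversed path shows that $D(v,k)\le\varphi(v)$. Hence $k\in C(v)$.

By (L4), some vertex is not blank, so $F\neq\emptyset$. Now let $v$ be blank and suppose that $C(v)$ contains a facility $j\in S$. The vertex $s_j$ is not blank. Let $u$ be the first non-blank vertex on a shortest path from $v$ to $s_j$. By (L4), $u$ is not captive, so $p(u)\neq\bot$ and $C(u)\not\subseteq S$. Lemma 1 gives $C(v)\not\subseteq S$.

Thus every non-captive vertex has a closest open facility outside $S$. We assign the customers not served by $S$ to such facilities. By (A2), every customer is then assigned to a closest open facility. □

### 4.2 Labellings with short descriptions

Next, we show that every solution has a labelling that is simple along the paths of a spanning forest. A *root path* of a rooted forest is the path from a vertex to the root of its tree.

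**Definition 4 (Segment).** A *segment* for $S'\subseteq S$ is a path in one of the trees $T_s$, together with labels of one of the following forms.

1. For some $j\in S'$, we have $\varphi(v)=D(v,j)$ and $A(v)=\{j'\in S':D(v,j')=D(v,j)\}$. The path consists of an initial part with $p=\pi_j$, at most one vertex with an arbitrary pointer, and a final part with $p=\bot$. Either part may be empty.
2. For some $k\in J\setminus S$, we have $\varphi(v)=D(v,k)$, $A(v)=\emptyset$ and $p(v)=\pi_k(v)$.
3. For some $u\in V$ and $k\in J$, we have $\varphi(v)=D(u,k)-\operatorname{dist}(u,v)$, $A(v)=\emptyset$ and $p(v)=\bot$.

For fixed $S'$, a segment is specified by a constant number of vertices and facilities. Hence there are $N^{O(1)}$ segments for $S'$.

**Lemma 3.** *Let $(x,y)$ satisfy (1b) and (1d)–(1f), and let $F$ be its set of open facilities. There are a valid labelling with which $(x_S,y)$ agrees and a spanning forest of $G$ with at most $t$ rooted trees, such that every root path is the union of at most three segments for $S\cap F$.*

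*Proof.* Order $J$ so that $S$ comes first, and let $o(v)$ be the first facility in $C(v)$. The *route* of $v$ is the path from $v$ to $s_{o(v)}$ in $T_{s_{o(v)}}$. By Lemma 1, $o$ is constant on every route. Define
$$V_1=\{v:o(v)\in S\},\qquad Y=V_1\cup\Gamma(V_1)\cup\{s_j:j\in S\},$$
and let $U$ be the union of the routes of the vertices in $Y$. The set $U$ contains the route of each of its vertices.

*The labels.* Set $A(v)=C(v)\cap S$ and
$$\varphi(v)=\max_{u\in U}\bigl(\delta(u)-\operatorname{dist}(u,v)\bigr).\tag{3}$$
Since $\delta(u)\le\delta(v)+\operatorname{dist}(u,v)$, we have $\varphi\le\delta$, with equality on $U$.

Set $p(v)=\bot$ unless $v\in U$ and $C(v)\not\subseteq S$. For the remaining vertices, there are two cases. If $\pi_{o(v)}(v)$ is a vertex $u$ with $C(u)\not\subseteq S$, set $p(v)=u$. Otherwise, set $p(v)=\pi_k(v)$ for the first facility $k$ in $C(v)\setminus S$. On $U\setminus V_1$, both cases give $p(v)=\pi_{o(v)}(v)$.

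*Validity.* Condition (L1) follows from (3). Condition (L2) follows from Lemma 1 and $V_1\subseteq U$.

For (L3), suppose that $p(v)$ is a vertex $u$. Then $u\in U$, because $u$ lies on the route of $v$ or is adjacent to $v\in V_1$. The choice of $p(v)$ and Lemma 1 give $C(u)\not\subseteq S$ and $\delta(v)=\delta(u)+\lambda_{uv}$, as required. If $p(v)$ is a facility $k$, then $v=s_k$ and $k\in C(v)$, so $\varphi(v)=\omega_k$.

The blank vertices are exactly those outside $U$, and all captive vertices lie in $V_1$. Hence (L4) follows from $Y\subseteq U$.

Every facility that occurs in a label is open, and every open facility $k$ satisfies $\varphi(s_k)\le\delta(s_k)\le\omega_k$. This gives (A1). Condition (A2) holds because $C(v)\subseteq S$ for captive $v$.

*The forest on $U$.* Each nonempty set $U_k=\{v\in U:o(v)=k\}$ spans a subtree of $T_{s_k}$ that contains $s_k$. For $k\in S$, root this subtree at $s_k$. For $k\notin S$, it contains a vertex $v\in Y\setminus V_1$. If $v$ has a neighbour in $V_1$, attach the subtree at $v$ below that neighbour. Otherwise, $v$ is the location of a facility in $S$, and we root the subtree at $v$. All roots are locations of facilities in $S$, so there are at most $t$.

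A path in the subtree on $U_k$ with $k\notin S$ is a segment of form 2. Now consider a path to $s_j$ in the subtree on $U_j$ with $j\in S$. By Lemma 1, its vertices with $C(v)\not\subseteq S$ form an initial part. All of them except the last have $p(v)=\pi_j(v)$. Thus the path is a segment of form 1.

*The forest outside $U$.* Fix an order of $V$, and let $r(v)$ be the first maximiser in (3). For $v\notin U$, let the parent $v'$ of $v$ in $T_{r(v)}$ be its parent in the forest. Using $r(v)$ in (3) for $v'$ gives $\varphi(v')\ge\varphi(v)+\lambda_{vv'}$, and equality holds by (L1). Therefore $r(v)$ is a maximiser for $v'$, and every maximiser for $v'$ is one for $v$. It follows that $r(v')=r(v)$.

Consequently, the root path of $v$ follows $T_{r(v)}$ until it enters $U$. Its part outside $U$ is a segment of form 3 with $u=r(v)$ and $k=o(u)$. Every root path thus consists of at most one segment of each form. □

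The excluded minor enters through the following lemma, which is proved in the Appendix.

**Lemma 4.** *For every apex graph $X$, there is a constant $c$ with the following property. If an $X$-minor-free graph has a spanning forest with at most $t$ rooted trees, then it has a tree decomposition in which every bag is the union of at most $c\sqrt t$ root paths.*

### 4.3 The formulation

The decomposition depends on the solution. We therefore build one dynamic program over all labelled bags that can occur.

*Proof of Theorem 2.* In cases 1 and 2, let $w=\lceil3c\sqrt t\,\rceil$. In case 3, the treewidth of $G$ is bounded by a constant (Robertson and Seymour, 1986), and we let $w$ be this constant plus one.

A *pattern* is a labelled vertex set $B$ with two properties. It is the union of at most $w$ segments for a common set $S'$, whose labels coincide where they overlap. Moreover, it satisfies (L1)–(L4) on its vertices and on the edges between them.

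By Lemmas 3 and 4, every solution has a valid labelling and a tree decomposition whose labelled bags are patterns. In case 3, this holds because a single vertex of a segment is itself a segment.

Let $M$ be the number of patterns. Write $A(B)=\bigcup_{v\in B}A(v)$, and let $\kappa$ be the largest value of $|A(B)|$. In general, $M\le2^tN^{O(w)}$ and $\kappa\le t$. In cases 2 and 3, a segment of form 1 has $A(v)=\{j\}$ regardless of $S'$, so $M\le N^{O(w)}$ and $\kappa\le w$.

*States and rules.* A *region* is $V$ or the vertex set of a component of $G-B$ for a pattern $B$. A *step* is a pair $(K,B)$ of a region and a pattern such that $\Gamma(K)\subseteq B$ and $K\cap B\ne\emptyset$. Its *items*, in a fixed order, are the facilities and customers located in $K\cap B$ and the components of $G[K\setminus B]$. Each such component $K'$ is a region and satisfies
$$\Gamma(K')\subseteq(K\cap B)\cup\Gamma(K).\tag{4}$$

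A *state* $(K,B,m,q)$ consists of a step, the number $m$ of items already processed, and integer budgets $0\le q_j\le Q_j$ for $j\in A(B)$. Its *rules* depend on the next item.

- **Facility $k$.** Choose $y_k$ subject to (A1). The successor is $(K,B,m+1,q)$.
- **Customer $i$.** Choose $(x_{ij})_{j\in S}$ subject to (A2) and $d_ix_{ij}\le q_j$ for $j\in A(B)$. The successor has index $m+1$ and budgets $q_j-d_ix_{ij}$.
- **Region $K'$.** Choose a step $(K',B')$ such that $B$ and $B'$ have the same labels on $\Gamma(K')$. Choose integer shares $0\le b_j\le q_j$ for $j\in A(\Gamma(K'))$, and set $b_j=0$ otherwise. The successors are $(K,B,m+1,q-b)$ and $(K',B',0,q')$, where $q'_j=b_j$ for $j\in A(\Gamma(K'))$ and $q'_j=Q_j$ otherwise.
- **No item left.** There is one rule, which has no successor.

An additional start state $\sigma_0$ has one rule for each step $(V,B)$. It leads to index $0$ and budgets $Q_j$. The successor relation is acyclic, since either the region shrinks or $m$ increases. There are $(NM(Q+1)^\kappa)^{O(1)}$ states and rules, which gives the three claimed bounds. They can be listed within the claimed time.

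A *derivation* applies a rule at $\sigma_0$ and, recursively, at every successor. Its steps form a tree, and the sets $K\cap B$ partition $V$. It therefore chooses each coordinate of $(x_S,y)$ exactly once.

*Every derivation yields a point of $P_S$.* Give each vertex $v$ its labels from the unique step with $v\in K\cap B$. By (4) and induction, the pattern of every step coincides with this labelling on $(K\cap B)\cup\Gamma(K)$.

Consider an edge $uv$. Its ends never lie in different components of a graph $G[K\setminus B]$. We may thus assume that the step that labels $v$ equals, or descends from, the step that labels $u$. At the step that labels $v$, both ends lie in $(K\cap B)\cup\Gamma(K)$, so the conditions on $uv$ hold. Hence the labelling is valid, and Lemma 2 applies.

It remains to check the capacity of $j\in S$. Only customers located in $W_j=\{v:j\in A(v)\}$ are assigned to $j$, so assume $W_j\neq\emptyset$. This set is connected by (L2). Take the deepest step whose region contains $W_j$. Its budget for $j$ is at most $Q_j$. Any deeper region $K'$ that meets $W_j$ does not contain it, so $\Gamma(K')$ meets $W_j$. Such a region receives its budget for $j$ as a share of its parent's budget. The total demand assigned to $j$ is therefore at most $Q_j$.

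*Every binary point of $P_S$ has a derivation.* Take a labelling and a tree decomposition into patterns as above, and start with any nonempty bag. Suppose that $K'$ is a component of $G-B$ for a bag $B$. The bags that meet $K'$ form a subtree not containing $B$. Let $B'$ be the bag of this subtree closest to $B$. Each vertex of $\Gamma(K')$ lies in $B$ and in a bag of the subtree, and hence in $B'$. Thus $(K',B')$ is a step.

For $j\in A(\Gamma(K'))$, let $b_j$ be the demand located in $K'$ that the given point assigns to $j$. With these shares, every budget covers the demand that the unprocessed items assign to its facility. All required rules are therefore available.

*The linear system.* Let $\mathcal R(\sigma)$ be the set of rules of state $\sigma$. Let $e_\rho$ be the incidence vector of the variables that rule $\rho$ sets to one. Consider
$$
\begin{aligned}
\sum_{\rho\in\mathcal R(\sigma)}z_\rho-\sum_{\rho:\ \sigma\text{ is a successor of }\rho}z_\rho&=\mathbb 1[\sigma=\sigma_0]\qquad\forall\sigma,\\
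(x_S,y)=\sum_\rho z_\rho e_\rho,\qquad z&\ge0.
\end{aligned}\tag{5}
$$
Counting how often a derivation uses each rule gives a solution of (5). Hence the projection of (5) contains $P_S$.

Conversely, let $z$ satisfy (5). Generate a random derivation by choosing, at each visited state, a rule with probability proportional to $z_\rho$. This is possible because the rules of every visited state have positive total weight. By induction along the acyclic order, the expected number of uses of $\rho$ equals $z_\rho$. Thus $\sum_\rho z_\rho e_\rho$ is the expectation of a random point of $P_S$, and so it lies in $P_S$. □

### 4.4 Instances in the plane

Rounding distances could destroy ties. The following reduction preserves the preferences exactly.

**Proposition 1.** *Suppose that customers and facilities are rational points in the plane and that the given preferences are those of closest assignment under some norm. Then a planar network instance with the same preferences can be constructed in polynomial time.*

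*Proof.* Draw the straight line between every two given points. Take the given points and the crossings as vertices, and the pieces between consecutive vertices as edges. This gives a connected planar graph with $O(N^4)$ vertices. Let $R_{ik}$ be the straight path from $s_i$ to $s_k$.

Consider the linear system in the variables $\lambda_{uv}\ge1$ and $\psi_k(v)$ given by
$$\psi_k(s_k)=0,\qquad|\psi_k(u)-\psi_k(v)|\le\lambda_{uv},\qquad\psi_k(s_i)=\lambda(R_{ik}),$$
for all $i$, $k$ and edges $uv$. Add $\psi_j(s_i)=\psi_k(s_i)$ if $j=_ik$, and $\psi_j(s_i)+1\le\psi_k(s_i)$ if $j<_ik$.

A large multiple of $\lambda_{uv}=\|u-v\|$ and $\psi_k(v)=\|v-s_k\|$ is a real solution. Linear programming therefore finds a rational one. In every solution, $\operatorname{dist}(s_i,s_k)=\psi_k(s_i)$, so the preferences are preserved. □

Separation over the projection of an explicit linear system is a linear program. Theorem 1(a) thus follows from Proposition 1 and Theorem 2 with $t=1$.

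The dependence on $Q_j$ cannot be removed unless P = NP. Place $j$ at the centre of a star and one customer and one facility at each leaf. Then $P_j$ projects onto the knapsack polytope with weights $d_i$ and capacity $Q_j$.

## 5 Cover-based inequalities

We recall four families from Büsing, Leitner and Wrede (2024). At facility $j$, a customer $i$ *implies* itself and every customer $l$ with $J^\le_{lj}\subseteq J^<_{ij}\cup\{j\}$. A set $I'\subseteq I$ is a *cover* if its demand exceeds $Q_j$. It is an *implied-demand cover* if the customers implied by its members form a cover. The families are

$$
\begin{aligned}
&\textbf{IC}:&&\sum_{i\in I'}x_{ij}\le|I'|-1,\\
&\textbf{ImplFac}:&&y_j\le\sum_{k\in(\bigcup_{i\in I'}J^\le_{ij})\setminus\{j\}}y_k,\\
&\textbf{RemElem}:&&\sum_{i\in I'\setminus\{l\}}x_{ij}\le|I'|-2+\sum_{k\in J^\le_{lj}\setminus(\{j\}\cup\bigcup_{i\in I'\setminus\{l\}}J^<_{ij})}x_{lk},\\
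&\textbf{RemAll}:&&x_{ij}\le\sum_{l\in I'\setminus\{i\}}\gamma_{il},\qquad\text{where }\gamma_{il}=\sum_{k\in J^\le_{lj}\setminus(\{j\}\cup J^<_{ij})}x_{lk}.
\end{aligned}
$$

Here $I'$ is a cover in **ImplFac** and an implied-demand cover otherwise. In **RemElem**, we require $l\in I'$ and $|I'|\ge2$. In **RemAll**, we require $i\in I'$.

Each family uses only the capacity of $j$. Hence the first two are valid for $P_j$, as is every lifting of them in the variables of $P_j$ that uses no other capacity. The last two contain allocation variables of other facilities and need an additional argument.

**Corollary 1.** *For the instances in Theorem 1(a), formulation (1) has a linear relaxation, with additional variables, of size polynomial in $N$ and $\max_jQ_j$ that implies all valid inequalities of every $P_j$ and all inequalities of the four families.*

*Proof.* Add (5) for every $P_j$ to the linear relaxation of (1).

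For **RemElem**, fix $j$ and $l$. For each $k\in J$, take the face of $P_j$ defined by $y_k=1$, by $y_a=0$ for $a<_lk$, and by $x_{lj}=\mathbb 1[k=j]$. Extend it by the coordinates that assign $l$ to $k$. Every vertex of these extended faces comes from an assignment that respects the preferences and the capacity of $j$. The convex hull of their union therefore satisfies all inequalities **RemElem** for $j$ and $l$. It also contains the projection of every solution of (1). By Balas (1998), this hull has a formulation whose size is linear in the total size of the formulations of the faces. We add it.

For **RemAll**, fix $i$ and $j$. Add a copy of (5) for $P_j$ with the right-hand side $1$ replaced by $x_{ij}$. It describes a vector $(x',y')\in x_{ij}P_j$. Require
$$x'_{ij}=x_{ij},\qquad x'_{lj}\ge x_{ij}-\gamma_{il}\quad\forall l\ne i.$$
A solution of (1) with $x_{ij}=0$ satisfies these constraints with the zero vector. If $x_{ij}=1$, take $(x',y')=(x_{\{j\}},y)$. This is feasible because every customer $l$ not served by $j$ has $\gamma_{il}=1$. Finally, applying **IC** to $(x',y')$ gives
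$$|I'|x_{ij}-\sum_{l\in I'\setminus\{i\}}\gamma_{il}\le\sum_{l\in I'}x'_{lj}\le(|I'|-1)x_{ij},$$
which yields **RemAll**. □

The corollary makes no claim about the family **RemOBO** of the same paper. Taking $S=J$ in Theorem 2, however, accounts for all valid inequalities at a larger size.

**Corollary 2.** *Let preferences be strict and $Q=\max_jQ_j$. For the instances in Theorem 1(a), the convex hull of the solutions of (1) has an extended formulation of size $(N(Q+1))^{O(\sqrt{|J|})}$. On networks of bounded treewidth, the size is polynomial in $N$ and $Q$, and the SSCFLPCP is solvable in pseudo-polynomial time.*

*Proof.* Apply Theorem 2 and Proposition 1. Graphs of bounded treewidth exclude a planar grid as a minor. □

## 6 Complexity of separation

### 6.1 Apex networks and three dimensions

*Proof of Theorem 1(b).* Let $H$ be a planar graph with at least four vertices, none of them isolated. We construct instances with $J=V(H)\cup\{j\}$ and $I=E(H)$ in which customer $uv$ strictly prefers $u$ and $v$ to $j$, and strictly prefers $j$ to all other facilities. All demands and $Q_j$ equal one.

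In such an instance, consider the face of $P_j$ given by $y_j=1$ and $x_{ij}=0$ for all $i$. Its binary points are exactly the vertex covers of $H$. Minimum vertex cover is NP-hard on planar graphs (Garey and Johnson, 1979). Since linear optimisation reduces to separation (Grötschel et al., 1988), separation for $P_j$ is NP-hard.

Moreover, there are planar graphs with $n$ vertices for which every extended formulation of the stable set polytope has $2^{\Omega(n^{1/4})}$ inequalities (Avis and Tiwary, 2015). The vertex cover polytope is affinely equivalent to the stable set polytope. A formulation of $P_j$ restricts to a formulation of each face, and our instances have $N=O(n)$. This gives the size bound. It remains to realise the preferences.

*Apex networks.* Subdivide each edge of $H$ into two edges of length $1$. Place facilities at the original vertices and customers at the new ones. Place $j$ at a further vertex, joined to every customer by an edge of length $2$. The result is an apex graph. Customer $uv$ has distance $1$ to $u$ and $v$, distance $2$ to $j$, and distance at least $3$ to all other facilities.

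*Three dimensions.* As in the reductions of Das and Goodrich (1997), we represent $H$ on a polytope. Extend $H$ to a planar triangulation. It can be realised in polynomial time as the edge graph of a three-dimensional polytope with rational vertices $\xi_v$ (Ribó Mor et al., 2011). Translate the polytope so that the origin lies in its interior.

For each edge $uv$, slightly scaling a supporting functional gives a rational vector $a$ with $a^\top\xi_u>1$, $a^\top\xi_v>1$, and $a^\top\xi_k<1$ for all other vertices $k$. Such a vector can be found by linear programming. Place customer $uv$ at $a/2$, facility $j$ at the origin, and each facility $k\in V(H)$ at $\xi_k/\|\xi_k\|^2$. The identity
$$\Bigl\|\frac a2-\frac{\xi_k}{\|\xi_k\|^2}\Bigr\|^2-\Bigl\|\frac a2\Bigr\|^2=\frac{1-a^\top\xi_k}{\|\xi_k\|^2}$$
gives the required preferences. □

The same lower bounds hold for arbitrarily small perturbations of distances in the plane. Place all customers at one point and all facilities at another. Multiplying each customer–facility distance by its own factor in $[1,1+\varepsilon]$ then produces any preferences. This is a worst-case statement and does not address random perturbations.

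### 6.2 Extreme points

A unique optimal solution of a linear program is an extreme point. The next result therefore settles the extreme-point question of Büsing, Leitner and Wrede (2024) for two of their families.

**Theorem 3.** *Given an instance with strict preferences, a facility $j$, and the unique optimal solution $(\bar x,\bar y)$ of the linear relaxation of (1), it is strongly NP-hard to decide whether this solution violates*

*(a) an inequality **IC** for $j$, even for closest assignments on apex networks;*

*(b) an inequality **ImplFac** for $j$.*

*Proof.* We first show how to turn a suitable point into the unique optimum. Suppose that preferences are strict, $\bar y_j=1$, and $\bar y_k=a_k/b_k$ with integers $0<a_k<b_k$ for all $k\ne j$. Suppose further that every customer has a first choice $k\ne j$, and that $\bar y_k$ is largest among the facilities this customer prefers to $j$. Let $\bar x$ send the fraction $\bar y_k$ to $k$ and the rest to $j$, and assume that this respects $Q_j$.

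For each $k\ne j$, add a facility $g_k$ with capacity $b_k-a_k$ and $\bar y_{g_k}=1$. Add a customer $i_k$ with demand $b_k$ who ranks $k$ first and $g_k$ second. This customer sends $a_k/b_k$ to $k$ and the rest to $g_k$. The original customers rank all new facilities below $j$. Add also one customer of demand zero who ranks $j$ first and is fully assigned to it. Give every original facility $k\neq j$ a capacity equal to the total demand.

The resulting point is feasible for the linear relaxation; in particular, (1d) follows from the assumption on first choices. Consider the objective
$$\sum_{(i,k):\ \bar x_{ik}=0}x_{ik}+\sum_{k}\Bigl[(1-y_{g_k})+\bigl((b_k-a_k)y_{g_k}-b_kx_{i_kg_k}\bigr)\Bigr],\tag{6}$$
where the second sum runs over the original facilities $k\ne j$. All terms are non-negative on the linear relaxation, and they vanish at $(\bar x,\bar y)$.

Conversely, suppose that they vanish at a feasible point $(x,y)$. Then $y_{g_k}=1$ and $x_{i_kk}=a_k/b_k$. Constraints (1b), (1d) and (1e) force $x_{ik}=y_k$ whenever $k$ is the first choice of $i$. This gives $y=\bar y$. Each customer uses at most one facility besides the first choice, so $x=\bar x$.

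The coefficients of $y$ in (6) are non-negative. Adding multiples of (1b) makes those of $x$ non-negative as well. Hence $(\bar x,\bar y)$ is the unique optimum for admissible costs.

No customer $i_k$ is implied at $j$ by an original customer. Nor can $i_k$ belong to $I'$ in a violated inequality **IC** or **ImplFac** for $j$, since $\bar x_{i_kj}=0$ and $\bar y_{g_k}=1$. The added customer of demand zero has no effect on either family. It thus suffices to consider the original customers.

*(a)* We reduce from deciding whether a planar graph $H$ with $m$ edges and no isolated vertices has a vertex cover of size at most $\tau$, where $1\le\tau<m$. Subdivide each edge $e$ into two edges of length $2$. At its midpoint, place a facility $e$ and an *edge customer* of demand one. At each original vertex, place a *vertex customer* of demand zero. Place $j$ at a new vertex, joined to all these vertices by edges of length $3$.

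Set $Q_j=m-1$ and $\bar y_e=1/(\tau+1)$. The fractional load of $j$ is $m-m/(\tau+1)\le Q_j$. To realise the added customers and facilities, attach a path $e,i_e,g_e$ with edge lengths $6$ and $7$ at every midpoint, and locate the last added customer at $j$. The network is an apex graph. Adding $2^{-\nu}$ to the length of the $\nu$-th edge, for $\nu=1,2,\dots$, makes all preferences strict and preserves the existing strict comparisons.

A vertex customer implies exactly the incident edge customers, among those of positive demand. An edge customer implies no other edge customer. Thus a set of original customers is an implied-demand cover exactly if it contains, for every edge, that edge or one of its ends. Its inequality **IC** is violated exactly if
$$\sum_{i\in I'}(1-\bar x_{ij})=\frac{|I'|}{\tau+1}<1.$$
Replacing each edge in $I'$ by one of its ends shows that such a set exists if and only if $H$ has a vertex cover of size at most $\tau$.

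*(b)* We reduce from deciding whether a graph $H$ with $m\ge2$ edges has a clique of size $\tau\ge3$. Let $J=V(H)\cup\{h,j\}$. For each edge $uv$, introduce a customer of demand one whose ranking starts with $h,u,v,j$. Set
$$Q_j=\binom\tau2-1,\qquad\bar y_h=1-\frac1m,\qquad\bar y_v=\frac1{m(\tau+1)}\quad\forall v\in V(H).$$
The fractional load of $j$ is $1\le Q_j$. A cover is a set of at least $\binom\tau2$ edges. If these edges have $n'$ distinct ends, the right-hand side of **ImplFac** equals
$$1-\frac1m+\frac{n'}{m(\tau+1)}.$$
This is less than $\bar y_j=1$ exactly if $n'\le\tau$, that is, if the edges form a clique of size $\tau$.

In both reductions, all demands, capacities and costs are polynomially bounded, and the preferences can be given as rankings. □

## 7 Conclusion

We have determined the minor-closed classes of networks on which one capacity constraint and closest assignments can be described completely by a linear program of pseudo-polynomial size. They are exactly the classes that exclude an apex graph. For Euclidean distances, such a description exists in the plane and fails in dimension three. In the tractable cases, one linear program implies four known families of cover-based inequalities. In general, two of these families are strongly NP-hard to separate even at a unique optimal extreme point.

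Two questions remain. First, our construction is designed for generality, and a version of low degree for the Euclidean plane would be needed for use in branch-and-cut. Second, the family **RemOBO** links the allocation variables of many facilities through an ordering of the customers. Its separation complexity on planar networks is not settled here.

## Appendix

We prove Lemma 4 by adapting the argument of Dujmović et al. (2017) from breadth-first search trees to arbitrary forests. We use two known results.

First, a graph with $n$ vertices and Euler genus $g$ has treewidth at most $2\sqrt{(2g+3)n}$ (Dujmović et al., 2017, Theorem 14).

Second, for every apex graph $X$, there is a constant $h$ such that every $X$-minor-free graph is a clique-sum of *pieces* of the following kind (Dvořák and Thomas, 2014, Theorem 12). A piece consists of a graph $G_0$ embedded in a surface of Euler genus at most $h$, at most $h$ pairwise disjoint *vortices*, and at most $h$ further vertices called *apices*. A vortex is a graph with a path decomposition $B_1,\dots,B_n$ whose bags have size at most $h$. It meets $G_0$ exactly in distinct *boundary vertices* $v_1\in B_1,\dots,v_n\in B_n$. These lie in this order on the boundary of a disc that is otherwise disjoint from $G_0$, and the discs of different vortices are disjoint. Apices are adjacent only to apices and to vertices of vortices.

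*Proof of Lemma 4.* It suffices to find a tree decomposition in which every bag is *contained* in $O(\sqrt t)$ root paths. Indeed, add to each bag all ancestors of its vertices. A vertex then lies in exactly those bags that met its set of descendants, itself included. This set is connected, so we again have a tree decomposition. Each bag is now a union of $O(\sqrt t)$ root paths.

*Surfaces.* Let $G$ have Euler genus $g\le h$. We may assume that $G$ has at least three vertices and, after adding edges, triangulates the surface; parallel edges are allowed. Let $G^*$ be the dual graph without the edges dual to forest edges. It is connected, because a forest does not separate the surface. Euler's formula gives
$$|E(G^*)|-|V(G^*)|\le t+g-2.$$
Repeatedly delete vertices of degree one and suppress vertices of degree two. What remains is a single vertex, or a multigraph of minimum degree at least three with at most $2(t+g)$ vertices. Reversing these operations keeps the treewidth at most the larger of two and its current value. Hence $G^*$ has treewidth $O(\sqrt t)$.

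For a vertex $v$, let $\Phi(v)$ be the set of faces incident with $v$ or with a descendant of $v$. A closed walk around the subtree below $v$ visits exactly these faces. It crosses no forest edge except the edge from $v$ to its parent, if there is one, and it crosses that edge once. Thus $\Phi(v)$ is connected in $G^*$.

In a tree decomposition of $G^*$, replace each face by the root paths of its three corners. A vertex $v$ then lies in exactly the bags that met $\Phi(v)$, and these form a subtree. Every edge of $G$ lies on a face and is therefore covered. This gives the required decomposition.

*Pieces.* Let $G$ be a piece. In each vortex disc, add the path $v_1\dots v_n$ and a new vertex adjacent to all boundary vertices. Call the resulting embedded graph $G_0^+$. Make each new vertex a root, with the boundary vertices as its children. Every other vertex of $G_0$ has all its edges in $G_0$. It keeps its parent or remains a root.

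This gives a spanning forest of $G_0^+$ with at most $t+h$ trees. Apart from a new vertex, each of its root paths lies in an original root path and contains at most one boundary vertex. Apply the surface case and delete the new vertices. To every bag, add all apices and, for each boundary vertex $v_m$ in the bag, the vortex bag $B_m$.

The boundary vertices whose vortex bags contain a given vertex form a subpath of $v_1\dots v_n$. Hence the result is a tree decomposition of the piece. Each bag has gained $O(\sqrt t)$ vertices, and each of them is covered by one more root path.

*Clique-sums.* Let $G$ be $X$-minor-free, and let $Z$ be the vertex set of a piece. The neighbours of any component of $G-Z$ form a clique in that piece. Give each vertex of $Z$ its nearest proper ancestor in $Z$ as its parent, if there is one. The two vertices are adjacent in the piece, because they are adjacent in $G$ or joined through one component of $G-Z$.

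In each original tree, the vertices of $Z$ without a proper ancestor in $Z$ form a clique of the piece. Indeed, either the root is the only such vertex, or they are all neighbours of the component of $G-Z$ that contains the root. If there are such vertices, make one of them a root and the others its children. We obtain a spanning forest of the piece with at most $t$ trees, and each of its root paths is contained in two original root paths.

Apply the previous case to every piece. Each clique used in a clique-sum lies in a bag on either side. Joining these bags combines the decompositions into a tree decomposition of $G$ in which every bag is contained in $O(\sqrt t)$ root paths. □
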